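\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\mval}{m_{\mathrm{val}}}
\newcommand{\mup}{m_{\mathrm{up}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of Tracking a Constraint\\ along Stochastic Switching Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching methods for functionally constrained federated learning choose each update from an estimate of the constraint at the current model. The best known estimator, STORM, keeps these estimates within $\Gamma$ using $\Ot(\Gamma^{-3})$ evaluation rounds of fixed size, whereas a single value costs only order $\Gamma^{-2}$. We determine the cost of knowing the constraint along the whole run, including logarithmic factors. At the standard stepsize it is $\Theta(\Gamma^{-2}\log^3(1/\Gamma))$ for convex objectives and $\Theta(\Gamma^{-5/2}\log(1/\Gamma))$ for weakly convex objectives. For an arbitrary path with the same step lengths it is $\Theta(\Gamma^{-3}\log(1/\Gamma))$. The upper bounds rest on a geometric fact: for convex problems, a switching trajectory has bounded quadratic variation at every scale, without any constraint qualification. An estimator that stores logarithmically many checkpoints exploits this. Under the assumptions and per-round budget of STORM switching, it improves the convex rate over $K$ rounds from $\Ot(K^{-1/3})$ to the optimal $\Ot(K^{-1/2})$, with partial participation and bi-directional compression. For nonsmooth weakly convex objectives, it improves the oracle complexity from $\Ot(\epsilon^{-6})$ to $\Ot(\epsilon^{-5})$.
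\end{abstract}

\section{Introduction}
Federated models are often trained under a fairness or risk requirement that can be measured only on the clients' data. The resulting problem is
\begin{equation}\label{eq:problem}
w^\star\in\argmin_{w\in\X}\ F(w):=\frac1n\sum_{i=1}^n f_i(w)
\quad\text{s.t.}\quad G(w):=\frac1n\sum_{i=1}^n g_i(w)\le0,
\end{equation}
where $f_i$ and $g_i$ are expectations over the data of client $i$. The switching method \citep{polyak1967,lan2020} needs no dual variable. It follows a subgradient of $F$ when an estimate $Z_k$ of $G(w_k)$ is below a threshold, and a subgradient of $G$ otherwise.

\paragraph{Why tracking is the bottleneck.}
Say that an estimator \emph{$\Gamma$-tracks} the constraint if $|Z_k-G(w_k)|\le\Gamma$ at every iterate. Given such estimates, $O(\Gamma^{-2})$ updates solve a convex problem to accuracy $O(\Gamma)$. The expense lies in producing them, since each round reaches only a few clients and a few samples.

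\citet{upadhyay2026} study this difficulty with a fixed budget per round. Their guarantee for fresh estimates has an error floor. Momentum reaches accuracy $\Gamma$ in $\Ot(\Gamma^{-4})$ rounds, and the STORM estimator \citep{cutkosky2019} in $\Ot(\Gamma^{-3})$ rounds. The general framework of \citet{luo2026} also arrives at the exponent three. Yet evaluating $G$ at one point takes only order $\Gamma^{-2}$ rounds. We ask: \emph{how much more does it cost to know the constraint at every iterate than at one?}

\paragraph{Using the shape of the trajectory.}
The analysis of STORM uses one property of the iterates, namely that consecutive ones are close. A path with steps of length $\eta$ may travel $\eta\ell$ in $\ell$ steps. We show that a switching run on a convex problem travels only about $\eta\sqrt\ell$ in mean square, as a random walk does, even when its subgradients are exact. Comparing the current model with a much older checkpoint is therefore cheaper than adding up the changes in between.

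\paragraph{Contributions.} We divide the question into three parts.
\begin{enumerate}[leftmargin=*,label=\textbf{Q\arabic*.}]
\item \textbf{Can a whole run be evaluated for nearly the price of one point?}
Yes, for convex objectives. The overhead is $O(\log^3(1/\Gamma))$, and no Slater condition is needed. For weakly convex objectives the overhead is $O(\Gamma^{-1/2}\log(1/\Gamma))$.
\item \textbf{Can another estimator do better?}
No. At the standard stepsize both overheads are necessary, even if the estimator knows the path in advance and queries anywhere, adaptively. The exponent three cannot be improved from step lengths alone.
\item \textbf{What does this give for optimization?}
Switching attains the rate $\Ot(K^{-1/2})$ for convex objectives, and every accepted iterate is feasible to that accuracy. For weakly convex objectives, $\epsilon$-stationarity takes $\Ot(\epsilon^{-5})$ rounds.
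\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Path & STORM & Optimal (this paper)\\
\midrule
Switching, convex objective & $\Ot(\Gamma^{-3})$ & $\Theta(\Gamma^{-2}\log^3(1/\Gamma))$\\
Switching, weakly convex objective & $\Ot(\Gamma^{-3})$ & $\Theta(\Gamma^{-5/2}\log(1/\Gamma))$\\
Arbitrary & $\Ot(\Gamma^{-3})$ & $\Theta(\Gamma^{-3}\log(1/\Gamma))$\\
\bottomrule
\end{tabular}
\caption{Worst-case rounds needed to $\Gamma$-track the constraint at fixed confidence, in unrestricted dimension. The last column is for $\Theta(\Gamma^{-2})$ steps with stepsize $\Theta(\Gamma)$.}
\label{tab:main}
\end{table}

\section{Problem Setup and Preliminaries}
We work in the model of \citet{upadhyay2026}.

\paragraph{Notation.}
Model updates, called \emph{steps}, are indexed by $k=0,\dots,T-1$, and $K$ counts communication rounds. Norms are Euclidean and $\Pi_\X$ is the projection onto $\X$. A random variable $X$ has \emph{proxy} $s$ if $\E e^{\lambda X}\le e^{\lambda^2s/2}$ for all real $\lambda$. A \emph{scale} is a number $\ell\in\{1,2,4,\dots\}$ with $\ell\le T$. We write $\low(b)$ for the largest power of two dividing $b\ge1$, and $c,C$ for positive universal constants.

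\paragraph{Sampling model.}
A \emph{query} at $(w,w')$ draws a fresh cohort of $\mval$ clients, each with a fresh mini-batch of fixed size. It returns the empirical constraint values $\widehat G(w)$ and $\widehat G(w')$ on those same samples. STORM makes one query per round, at $(w_k,w_{k-1})$.

Step $k$ is an \emph{objective step} if its switching bit is $I_k=1$, and a \emph{constraint step} if $I_k=0$. Once $I_k$ is fixed, the server draws a fresh uniform cohort $S_k$ of $\mup$ clients. Client $i\in S_k$ computes a mini-batch average $\widehat h_k^i$ of stochastic subgradients at $w_k$, of $f_i$ if $I_k=1$ and of $g_i$ otherwise. Let $\bar h_k:=\mup^{-1}\sum_{i\in S_k}\widehat h_k^i$. The uncompressed update is
\begin{equation}\label{eq:off}
w_{k+1}=\Pi_\X(w_k-\eta\bar h_k).
\end{equation}
For convex objectives we also allow the compressed update of \citet{upadhyay2026}. Each $i\in S_k$ sends $v_k^i=\mathcal Q_i(r^{(i)}+\widehat h_k^i)$ and adds $\widehat h_k^i-v_k^i$ to its residual $r^{(i)}$, which starts at zero. With $y_0=w_0$, the server sets
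\begin{equation}\label{eq:on}
y_{k+1}=y_k-\frac{\eta}{\mup}\sum_{i\in S_k}v_k^i,\qquad
w_{k+1}=\Pi_\X\bigl(w_k+\mathcal Q_0(\Pi_\X(y_{k+1})-w_k)\bigr).
\end{equation}

\paragraph{Checkpoint estimator.}
Give $w_k$ the \emph{label} $(a_k,b_k)$. Here $a_k$ is the number of objective steps before step $k$, and $b_k$ is the number of consecutive constraint steps immediately before it. Labels are distinct, and $w_0$ has label $(0,0)$. For $k\ge1$, define the scale $\ell(k)$ and the \emph{parent} $\pi(k)<k$ by
\[
\begin{array}{lll}
b_k>0:&\ell(k)=\low(b_k),&w_{\pi(k)}\text{ has label }(a_k,\,b_k-\ell(k)),\\
b_k=0:&\ell(k)=\low(a_k),&w_{\pi(k)}\text{ has label }(a_k-\ell(k),\,0).
\end{array}
\]
The estimate $Z_0$ averages $\widehat G(w_0)$ over $N_0$ queries. For $k\ge1$,
\begin{equation}\label{eq:estimator}
Z_k:=Z_{\pi(k)}+\bigl[\text{average of }\widehat G(w_k)-\widehat G(w_{\pi(k)})\text{ over }N_k\text{ queries}\bigr].
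\end{equation}
The count $N_k$, given in \eqref{eq:counts}, grows in proportion to the observed quantity $\|w_k-w_{\pi(k)}\|^2$.

\paragraph{Communication protocol.}
Each round contains one query and at most one update, so it costs no more than a round of STORM switching. The model is held fixed during the $N_k$ rounds of step $k$ and is updated in the last of them. All these rounds are counted: $K=\sum_kN_k$. The parent of $w_{k+1}$ is always $w_k$ or one of its ancestors, so only $O(\log T)$ models are stored. Under compression, the synchronized clients receive the switching bits and store these checkpoints themselves.

\begin{algorithm}[h]
\caption{Checkpoint Switching}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w_0\in\X$, tolerance $\Gamma$, and $T,\eta$ as in \eqref{eq:params}.
\For{$k=0,\dots,T-1$}
\State Spend $N_k$ rounds forming $Z_k$, using \eqref{eq:estimator} if $k\ge1$.
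\State Set $I_k\gets\ind\{Z_k\le3\Gamma\}$.
\State Draw $S_k$ and update the model by \eqref{eq:off} or \eqref{eq:on}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Domain and functions]\label{as:fun}
The set $\X$ is compact and convex with diameter at most $D$, and \eqref{eq:problem} is feasible. On an open convex set containing $\X$, all $f_i$ and $g_i$ are $L$-Lipschitz, and all $f_i+\frac\rho2\|\cdot\|^2$ and $g_i$ are convex, where $\rho\ge0$.
\end{assumption}

\begin{assumption}[Query noise]\label{as:query}
Conditionally on the past, $\widehat G(w)-G(w)$ has proxy $V$, and $[\widehat G(w)-\widehat G(w')]-[G(w)-G(w')]$ has proxy $C_\Delta\|w-w'\|^2$.
\end{assumption}

Assumption~\ref{as:query} follows from the hypotheses under which \citet[Lemmas 3 and 8]{upadhyay2026} analyze STORM. In their notation, $V=V_{\mathrm{val}}$ and $C_\Delta\le L^2/\mval+\sigma_\Delta^2/(\mval B_{\mathrm{val}})$. Both constants include the noise from client sampling.

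\begin{assumption}[Subgradient noise]\label{as:grad}
Each stochastic subgradient of $f_i$ or $g_i$ equals a selected subgradient plus a centered error $\zeta$ with $\E\exp(\|\zeta\|^2/\sigma_{\mathrm g}^2)\le2$.
\end{assumption}

\section{Checkpoint Switching: Main Results}
Write $\A:=\{k:I_k=1\}$ and $\bar w:=|\A|^{-1}\sum_{k\in\A}w_k$. In the two informal theorems, the failure probability $\delta$ and all problem, noise and participation parameters are fixed. Theorem~\ref{thm:full} in Appendix~\ref{app:proofs} is the explicit statement.

\subsection{Convex Objectives}
\begin{assumption}[Optional compression]\label{as:comp}
If \eqref{eq:on} is used, then $\rho=0$ and the compressors are deterministic and measurable. For some $q_{\mathrm c},q_0\in(0,1]$ and all $v$, they satisfy $\|\mathcal Q_i(v)-v\|^2\le(1-q_{\mathrm c})\|v\|^2$ for $i\ge1$ and $\|\mathcal Q_0(v)-v\|^2\le(1-q_0)\|v\|^2$.
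\end{assumption}

\begin{theorem}[Convex objectives, informal]\label{thm:convex}
Let Assumptions~\ref{as:fun}--\ref{as:comp} hold with $\rho=0$. With probability at least $1-\delta$, Algorithm~\ref{alg} $\Gamma$-tracks the constraint, $\A$ is nonempty, and
\[
F(\bar w)-F(w^\star)\le2\Gamma,\qquad G(\bar w)\le\max_{k\in\A}G(w_k)\le4\Gamma.
\]
It uses $K=O(\Gamma^{-2}\log^3(1/\Gamma))$ rounds without compression, and $K=\Ot(\Gamma^{-2}/(q_{\mathrm c}q_0))$ with it.
\end{theorem}

The rate is thus $\Ot(K^{-1/2}/\sqrt{q_{\mathrm c}q_0})$, against $\Ot(K^{-1/3}/\sqrt{q_{\mathrm c}q_0})$ for STORM switching. The exponent $1/2$ is optimal even without a constraint \citep{nemirovski1983}.

\paragraph{Why checkpoints are cheap.}
Let $Q_\ell$ be the sum of squared displacements over consecutive blocks of $\ell$ steps. Step lengths alone give $Q_\ell\lesssim\ell D^2$. Theorem~\ref{thm:qv} shows that $Q_\ell\lesssim D^2$, provided that blocks are measured by the two clocks $a_k$ and $b_k$. Each estimate is a sum of $O(\log T)$ differences, so each difference must have proxy about $\Gamma^2/\log^2T$ to survive a union bound. One scale then costs about $\Gamma^{-2}\log^2T$ queries, and there are $O(\log T)$ scales.

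\paragraph{Other metrics.}
Convexity enters only through the trajectory. Any quantity whose evaluations satisfy Assumption~\ref{as:query}, convex or not, can be tracked along the run at the same order of cost. Taking $G\equiv0$, this applies to the entire population learning curve of projected stochastic subgradient descent.

\subsection{Weakly Convex Objectives}
Fix $\widehat\rho>\rho$. As in \citet{huang2023} and \citet{upadhyay2026}, we measure stationarity by the distance to the constrained proximal point
\[
\widehat w(w):=\argmin_{u\in\X,\ G(u)\le0}\Bigl\{F(u)+\tfrac{\widehat\rho}2\|u-w\|^2\Bigr\}.
\]
\begin{assumption}[Slater condition]\label{as:slater}
Some point in the relative interior of $\X$ has $G\le-\sigma_{\mathrm s}<0$.
\end{assumption}

\begin{theorem}[Weakly convex objectives, informal]\label{thm:weak}
Let Assumptions~\ref{as:fun}--\ref{as:grad} hold with $\rho>0$ and no compression. With probability at least $1-\delta$, Algorithm~\ref{alg} $\Gamma$-tracks the constraint in $K=O(\Gamma^{-5/2}\log(1/\Gamma))$ rounds. Under Assumption~\ref{as:slater}, $\A$ is also nonempty and
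\[
\max_{k\in\A}G(w_k)\le4\Gamma,\qquad \frac1{|\A|}\sum_{k\in\A}\|w_k-\widehat w(w_k)\|^2=O(\Gamma).
\]
\end{theorem}

\paragraph{Oracle-complexity comparison.}
Taking $\Gamma\asymp\epsilon^2$ gives an average proximal distance of $\epsilon$ from $O(\epsilon^{-4})$ subgradients and $O(\epsilon^{-5}\log(1/\epsilon))$ constraint values. For nonsmooth problems with noisy constraint values, the earlier bounds known to us are $\Ot(\epsilon^{-8})$ \citep{huang2023} and $\Ot(\epsilon^{-6})$ \citep{boob2023,liu2025,upadhyay2026}.

\subsection{Lower Bounds}
Linear constraints and a single client suffice. Let $\X$ be a unit ball, so that $D=2$, and let
\[
G_\mu(w):=\langle\mu,w\rangle-1,\qquad \widehat G(w):=G_\mu(w)+\langle\xi,w\rangle,\qquad \|\mu\|\le1,
\]
where each query draws one fresh $\xi\sim N(0,I)$. Assumption~\ref{as:query} holds with $V=C_\Delta=1$, and we take the subgradient oracles to be exact.

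Since $G_\mu\le0$ on $\X$, a run that tracks successfully takes only objective steps. Its path is then deterministic, and it learns about $\mu$ only through queries. It is therefore enough to consider estimators that are given this path in advance.

\begin{theorem}[Lower bounds for tracking]\label{thm:lower}
Fix $\rho\in(0,1/2]$, let $\Gamma$ be sufficiently small, and let $T\ge16\Gamma^{-2}$ and $\eta=4/(\Gamma T)$. For each case below there is a path $w_0,\dots,w_{T-1}$ in a unit ball with the following property. If a randomized estimator makes at most $K$ adaptive queries at arbitrary pairs of points, and $\Gamma$-tracks each $G_\mu$ along the path with probability at least $3/4$, then $K$ obeys the stated bound.
\begin{enumerate}[label=(\roman*)]
\item The path is that of projected subgradient descent with stepsize $\eta$ on a convex $1$-Lipschitz function, and
$K\ge c\,\eta^2T\,\Gamma^{-2}\log^3(1/\Gamma)-2\Gamma^{-2}$.
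\item The path is that of the same method on a $\rho$-weakly convex $1$-Lipschitz function, and
$K\ge c\sqrt\rho\,\Gamma^{-5/2}\log(1/\Gamma)$.
\item The path has steps of length at most $\eta$, and $K\ge c\,\Gamma^{-3}\log(1/\Gamma)$.
\end{enumerate}
\end{theorem}

At the standard stepsize, $\eta^2T\asymp1$, so (i) matches Theorem~\ref{thm:convex}. Part (ii) matches Theorem~\ref{thm:weak}. Parts (ii) and (iii) remain valid for the smaller stepsizes and longer runs used by STORM switching.

\section{Conclusion}
The cost of tracking a constraint depends on the curvature of the objective that generates the path. A convex run costs three logarithms more than a single point, a weakly convex run costs polynomially more, and one checkpoint estimator is optimal in both cases.

Our lower bounds concern tracking by value queries. They do not apply to optimization methods that avoid tracking, and we do not claim that $\epsilon^{-5}$ is optimal for stationarity. We have not optimized constants or run experiments. It remains open whether the same tracking accuracy is possible when the model must move in every round.

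\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof Preliminaries}
The upper bounds use Assumptions~\ref{as:fun}--\ref{as:comp} throughout. Fix $\Gamma\in(0,LD]$ and $\delta\in(0,1)$, and put
\[
H:=3L+2\sigma_{\mathrm g},\qquad \Lambda:=\log\frac{12\mup T^2}{\delta},\qquad \kappa:=1+C_{\mathrm{op}}\sqrt\Lambda.
\]
Here $C_{\mathrm{op}}:=0$ without compression, and otherwise
\[
C_{\mathrm{op}}:=\frac{2n\sqrt{1-q_{\mathrm c}}}{\mup q_{\mathrm c}}+\frac{8\sqrt{(1-q_0)(2-q_0)}}{q_0q_{\mathrm c}}.
\]
Choose an integer $T$ and the stepsize so that
\begin{equation}\label{eq:params}
T\ge\max\Bigl\{\frac{8\kappa H^2D^2\log(6/\delta)}{\Gamma^2},\ \frac{\rho D^2}{\Gamma}\Bigr\},\qquad \eta=\frac{D^2}{\Gamma T}.
\end{equation}
Thus $\eta\Gamma T=D^2$, $\rho\eta\le1$ and $\eta\le\Gamma/(8\kappa H^2)$. For each scale $\ell$, define
\[
R_\ell:=1+\frac\kappa\ell+\min\Bigl\{\rho\eta\ell,\frac T\ell\Bigr\},\qquad
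\Sigma:=\sum_\ell\sqrt{R_\ell},\qquad \beta_\ell:=\frac{\sqrt{R_\ell}}\Sigma.
\]
The query counts are
\begin{equation}\label{eq:counts}
N_0:=1+\Bigl\lfloor\frac{4V\Lambda}{\Gamma^2}\Bigr\rfloor,\qquad
N_k:=1+\Bigl\lfloor\frac{8C_\Delta\Lambda\|w_k-w_{\pi(k)}\|^2}{\beta_{\ell(k)}\Gamma^2}\Bigr\rfloor\quad(k\ge1).
\end{equation}

Without compression, let $x_k:=w_k$. With compression, let $\tilde x_k:=w_0-\eta\sum_{t<k}\bar h_t$ and $x_k:=\Pi_\X(\tilde x_k)$. We use three results of \citet{upadhyay2026}.
\begin{enumerate}[label=(F\arabic*)]
\item (Their Lemma 2.) If $\E\zeta=0$ and $\E e^{\|\zeta\|^2}\le2$, then $\langle z,\zeta\rangle$ has proxy $\|z\|^2$. The same holds conditionally.
\item (Their Lemmas 3 and 4.) Under \eqref{eq:on}, with probability at least $1-\delta'$, every $k<T$ satisfies
\[
\|w_k-x_k\|\le\eta C_{\mathrm{op}}\bigl(L+2\sigma_{\mathrm g}\sqrt{\log(2T\mup/\delta')}\bigr).
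\]
The proof uses only a bound on the norms $\|\widehat h_k^i\|$, so it applies to any switching rule.
\item (Their Lemma 5.) Under Assumption~\ref{as:slater}, let $\bar\lambda:=(LD+\widehat\rho D^2/2)/\sigma_{\mathrm s}$. For each $w\in\X$ there is $\lambda\in[0,\bar\lambda]$ with
\[
F(w)-F(\widehat w(w))-\tfrac\rho2\|w-\widehat w(w)\|^2\ge(\widehat\rho-\rho)\|w-\widehat w(w)\|^2-\lambda G(w).
\]
\end{enumerate}

\subsection{Filtration and common estimates}
In this subsection and the next, the bits $I_k$ may come from any rule that fixes $I_k$ before $S_k$ is drawn. Let $\mathcal F_k$ contain everything known at that moment. Put $\phi_k:=F$ if $I_k=1$ and $\phi_k:=G$ otherwise. Put $h_k:=\E[\bar h_k\mid\mathcal F_k]$ and $\nu_k:=h_k-\bar h_k$. Then $\|h_k\|\le L$ and
\begin{equation}\label{eq:subgrad}
\langle h_k,w_k-p\rangle\ge\phi_k(w_k)-\phi_k(p)-\tfrac\rho2I_k\|w_k-p\|^2\qquad(p\in\X).
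\end{equation}
A \emph{noise sum} is a random variable $M=\eta\sum_{k<T}\langle\nu_k,z_k\rangle$, where $z_k$ is $\mathcal F_k$-measurable and $\|z_k\|\le D$. A convex combination of noise sums with deterministic weights is again a noise sum.

\begin{lemma}[Concentration]\label{lem:conc}
Let $r:=\eta H(\kappa-1)$, which satisfies $4Lr\le\Gamma$ and $8r^2T\le\kappa D^2$. Each of the following holds with probability at least $1-\delta/6$:
\begin{enumerate}[label=(\alph*)]
\item $\eta^2\sum_k\|\bar h_k\|^2\le D^2$;
\item $\|w_k-x_k\|\le r$ for all $k<T$;
\item $M\le D^2/2$, for any one given noise sum $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on $r$ follow from $\eta\le\Gamma/(8\kappa H^2)$ and $\eta\Gamma T=D^2$. Part (b) follows from (F2).

Condition on $\mathcal F_k$ and $S_k$. Each of $\bar h_k$ and $\nu_k$ is a fixed vector of norm at most $2L$, plus or minus an average of errors from Assumption~\ref{as:grad}. The triangle inequality for the Orlicz $\psi_2$ norm, together with $2/\sqrt{\log2}<3$, gives
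\[
\E[e^{\|\bar h_k\|^2/H^2}\mid\mathcal F_k]\le2,\qquad \E[e^{\|\nu_k\|^2/H^2}\mid\mathcal F_k]\le2.
\]
By iterated conditioning and Markov's inequality, $\sum_k\|\bar h_k\|^2\le H^2(T\log2+\log(6/\delta))\le2H^2T$ with probability at least $1-\delta/6$. This gives (a). By (F1), a noise sum has proxy $\eta^2H^2D^2T$. With the same probability it is therefore at most $\eta HD\sqrt{2T\log(6/\delta)}\le\eta\Gamma T/2$, which gives (c).
\end{proof}

Let $\mathcal E$ be the event that (a) and (b) hold.

\begin{lemma}[One step]\label{lem:step}
There are functions $\Phi_k$ on $\X$ with $\Phi_k(p)\ge\|x_k-p\|^2$, $\Phi_k(x_k)=0$ and $\Phi_0\le D^2$, such that on $\mathcal E$, for all $p,p'\in\X$ with $\|p-p'\|\le r$,
\begin{equation}\label{eq:step}
\begin{aligned}
\Phi_{k+1}(p)\le{}&\Phi_k(p)-2\eta[\phi_k(w_k)-\phi_k(p')]+\rho\eta I_k\|w_k-p'\|^2\\
&+\eta^2\|\bar h_k\|^2+\eta\Gamma+2\eta\langle\nu_k,x_k-p\rangle.
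\end{aligned}
\end{equation}
Without compression, $\Phi_k(p)=\|w_k-p\|^2$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:basic}
\Phi_{k+1}(p)\le\Phi_k(p)-2\eta\langle\bar h_k,x_k-p\rangle+\eta^2\|\bar h_k\|^2.
\end{equation}
Without compression this is nonexpansiveness of the projection. With compression, set $\Phi_k(p):=\|\tilde x_k-p\|^2-\|\tilde x_k-x_k\|^2$. This is at least $\|x_k-p\|^2$ because $x_k=\Pi_\X(\tilde x_k)$. Expanding squares gives
\[
\Phi_{k+1}(p)=\Phi_k(p)-\Phi_k(x_{k+1})-2\eta\langle\bar h_k,x_{k+1}-p\rangle.
\]
Since $-\|x_{k+1}-x_k\|^2-2\eta\langle\bar h_k,x_{k+1}-x_k\rangle\le\eta^2\|\bar h_k\|^2$, we obtain \eqref{eq:basic}.

Now write $\bar h_k=h_k-\nu_k$. On $\mathcal E$ we have $\langle h_k,x_k-p\rangle\ge\langle h_k,w_k-p'\rangle-2Lr$. Apply \eqref{eq:subgrad} and $4Lr\le\Gamma$.
\end{proof}

The next lemma is the Moreau envelope argument of \citet{davis2019}.

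\begin{lemma}[Master inequality]\label{lem:master}
Let $\mathcal U\subseteq\X$ be nonempty, closed and convex, and let $\Psi(w):=\min_{u\in\mathcal U}\{F(u)+\alpha\|u-w\|^2\}$. Let $u_k$ attain $\Psi(w_k)$. Suppose either that $\alpha=\rho=0$ and $u_k$ is one fixed minimizer, or that $\alpha>\rho/2$ and there is no compression. Then there is a noise sum $M$ such that, on $\mathcal E$,
\begin{equation}\label{eq:master}
2\eta\sum_{k<T}\Bigl[\phi_k(w_k)-\phi_k(u_k)-\tfrac\rho2I_k\|w_k-u_k\|^2\Bigr]\le3D^2+2M.
\end{equation}
\end{lemma}
\begin{proof}
In the second case the minimizer is unique and continuous in $w_k$. So $u_k$ is $\mathcal F_k$-measurable in both cases, and we may take $z_k=x_k-u_k$.

Sum \eqref{eq:step} with $p=p'=u_k$. It remains to show that $\sum_k[\Phi_k(u_k)-\Phi_{k+1}(u_k)]\le D^2$. In the first case this sum telescopes. In the second, $\alpha[\Phi_k(u_k)-\Phi_{k+1}(u_k)]\le\Psi(w_k)-\Psi(w_{k+1})$, and $\Psi$ varies by at most $\alpha D^2$ on $\X$.
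\end{proof}

\subsection{Quadratic variation of switching trajectories}
Call a run \emph{reliable} if $G(w_k)\le4\Gamma$ at every objective step and $G(w_k)>2\Gamma$ at every constraint step. A \emph{block of scale $\ell$} is an interval of steps $[s,t)$, with $t<T$, of one of two kinds.
\begin{itemize}
\item In an \emph{objective block}, $w_s$ and $w_t$ have labels $(i\ell,0)$ and $((i+1)\ell,0)$ for some $i\ge0$. It contains exactly $\ell$ objective steps and any number of constraint steps.
\item In a \emph{constraint block}, $t=s+\ell$, the scale $\ell$ divides $b_s$, and all steps are constraint steps.
\end{itemize}
Let $Q_\ell$ be the sum of $\|w_t-w_s\|^2$ over all blocks of scale $\ell$.

\begin{theorem}[Bounded quadratic variation]\label{thm:qv}
Let \eqref{eq:params} hold, and fix any probability vector $(\omega_\ell)$ on the scales. With probability at least $1-\delta/2$, if the run is reliable then
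\[
\sum_\ell\omega_\ell\,\frac{Q_\ell}{R_\ell}\le CD^2.
\]
\end{theorem}

For a convex objective without compression, $R_\ell\le2$. The theorem then bounds $Q_\ell$ by $O(D^2)$ at any given scale.

\begin{proof}
We argue on $\mathcal E$ for a reliable run. All noise sums below are defined on the whole probability space, without reference to these events.

\medskip\noindent\textbf{Total excess.}
Take $\mathcal U=\{u\in\X:G(u)\le4\Gamma\}$ and $\alpha=\rho$ in Lemma~\ref{lem:master}, and define
\[
e_k:=\begin{cases}F(w_k)-\Psi(w_k),&I_k=1,\\ G(w_k)-2\Gamma,&I_k=0.\end{cases}
\]
Reliability gives $e_k\ge0$, since $w_k\in\mathcal U$ at objective steps. The bracket in \eqref{eq:master} is at least $e_k$ at objective steps and at least $e_k-2\Gamma$ at constraint steps. Hence, for a noise sum $M_0$,
\begin{equation}\label{eq:excess}
2\eta\sum_ke_k\le7D^2+2M_0.
\end{equation}

\noindent\textbf{Displacement along a leg.}
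Call a pair $j<t\le T$ a \emph{leg} if $I_j=1$, or if $I_j=\dots=I_{t-1}=0$. For $j\le k<t$ we have
\[
\phi_k(w_j)-\phi_k(w_k)\le
\begin{cases}
0,&k=j,\\
e_j+\rho\|w_k-w_j\|^2,&I_j=I_k=1,\\
2\Gamma,&I_j=1,\ I_k=0,\\
e_j,&I_j=I_k=0.
\end{cases}
\]
The second line holds because $w_k\in\mathcal U$ is a candidate in the definition of $\Psi(w_j)$. The last two follow from reliability.

Put $c_k:=\eta^2\|\bar h_k\|^2+5\eta\Gamma$, so that $\sum_kc_k\le6D^2$. Apply \eqref{eq:step} with $p=x_j$ and $p'=w_j$, and recall that $\Phi_k(x_j)=\|w_k-w_j\|^2$ whenever $\rho>0$. This gives
\[
\Phi_{k+1}(x_j)\le(1+3\rho\eta I_k)\Phi_k(x_j)+2\eta e_j\ind\{k>j,\,I_k=I_j\}+c_k+2\eta\langle\nu_k,x_k-x_j\rangle.
\]
Multiply by the $\mathcal F_k$-measurable factor $\gamma_{j,k}:=\prod_{i=j}^k(1+3\rho\eta I_i)^{-1}\le1$ and telescope. With $m(j,t):=\#\{k:j<k<t,\ I_k=I_j\}$, we obtain
\begin{equation}\label{eq:leg}
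\gamma_{j,t-1}\|x_t-x_j\|^2\le2\eta\,m(j,t)\,e_j+\sum_{k=j}^{t-1}\bigl[c_k+2\eta\gamma_{j,k}\langle\nu_k,x_k-x_j\rangle\bigr].
\end{equation}

\noindent\textbf{A weighted family of legs.}
Fix a scale $\ell$. Each endpoint $t_i(j)$ in the table is the first $t$ with $j<t<T$ that meets the stated condition, or $T$ if there is none.
\begin{center}
\begin{tabular}{llll}
\toprule
Start & Endpoint & Condition & Weight\\
\midrule
$I_j=1$ & $t_i(j)$, $i=1,2$ & $a_t=(\lfloor a_j/\ell\rfloor+i)\ell$ & $1/\ell$\\
$I_j=0$ & $t_i(j)$, $i=1,2$ & $b_t=(\lfloor b_j/\ell\rfloor+i)\ell$ or $I_t=1$ & $1/\ell$\\
$I_j=1$ & $t_0(j)$ & $b_t=\ell$ or $I_t=1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Every pair $(j,t_i(j))$ is a leg, and the event $\{j\le k<t_i(j)\}$ belongs to $\mathcal F_k$. Since $m(j,t_i(j))\le i\ell$, the weighted sum of $m(j,t)$ over the legs starting at $j$ is at most $3$. A step $k$ lies in at most $i\ell$ legs of index $i$ from each of the first two rows, and in at most one leg from the third. The total weight covering $k$ is therefore at most $7$.

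Let $Y_\ell\ge0$ be the weighted sum of the left sides of \eqref{eq:leg}. The noise terms on the right add up to $14$ times a noise sum. Together with \eqref{eq:excess}, this gives a noise sum $M_\ell$ with
\begin{equation}\label{eq:Y}
Y_\ell\le3\cdot7D^2+7\cdot6D^2+20M_\ell=63D^2+20M_\ell.
\end{equation}

\noindent\textbf{From legs to blocks.}
A block $[s,t)$ of scale $\ell$ falls into one of three cases.
\begin{enumerate}[label=(\arabic*)]
\item It directly follows a block of the same kind and scale. That earlier block contains exactly $\ell$ steps $j$ of its own kind, each with $t_1(j)=s$ and $t_2(j)=t$. Averaging over them,
\[
\|x_t-x_s\|^2\le\frac2\ell\sum_j\bigl(\|x_{t_1(j)}-x_j\|^2+\|x_{t_2(j)}-x_j\|^2\bigr).
\]
\item It is a constraint block that directly follows the objective step $j=s-1$. Then $t_0(j)=t$, and $\|x_t-x_s\|^2\le2\|x_{t_0(j)}-x_j\|^2+2\eta^2\|\bar h_j\|^2$.
\item It starts at $s=0$. There are at most two such blocks, and each contributes at most $D^2$.
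\end{enumerate}
No leg is used for two blocks. The legs used for constraint blocks contain at most one objective step, and those used for objective blocks contain at most $2\ell$. Thus $\gamma_{j,t-1}\ge e^{-6}$ for constraint blocks at all scales, and for objective blocks when $\rho\eta\ell\le1$. Over these blocks,
\[
\sum\|x_t-x_s\|^2\le2e^6Y_\ell+4D^2.
\]
There are at most $2T/\ell$ blocks, and $\|w_t-w_s\|^2\le2\|x_t-x_s\|^2+8r^2$. Passing from $x$ to $w$ therefore doubles the bound and adds at most $2\kappa D^2/\ell$. In particular, $Q_\ell\le CR_\ell(D^2+Y_\ell)$ when $\rho\eta\ell\le1$.

\medskip\noindent\textbf{Large scales.}
Let $\ell'$ be the largest scale with $\ell'\le\ell$ and $\rho\eta\ell'\le1$. It exists because $\rho\eta\le1$. If $\ell'<\ell$, each objective block of scale $\ell$ is a union of $\ell/\ell'\le2\rho\eta\ell$ objective blocks of scale $\ell'$. By Cauchy--Schwarz, objective blocks then contribute at most $2\rho\eta\ell\,Q_{\ell'}$ to $Q_\ell$. In this case $\rho>0$, so $\kappa=1$ and $R_{\ell'}\le3$. We also have the trivial bound $Q_\ell\le2D^2T/\ell$. At every scale, these bounds give
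\[
Q_\ell/R_\ell\le C(D^2+Y_\ell+Y_{\ell'}).
\]
Insert \eqref{eq:Y} and average with the weights $\omega_\ell$. The result is at most $C(127D^2+40M)$ for a single noise sum $M$. By Lemma~\ref{lem:conc}, the event $\mathcal E\cap\{M\le D^2/2\}$ has probability at least $1-\delta/2$.
\end{proof}

\subsection{Detailed Theorem Statement and Proof}
\begin{lemma}[Checkpoint tracking]\label{lem:track}
With probability at least $1-\delta/6$, the estimator \eqref{eq:estimator} with counts \eqref{eq:counts} $\Gamma$-tracks the constraint.
\end{lemma}
\begin{proof}
Let $\varepsilon_k$ be the error of the average formed at step $k$. The label of $w_k$, its parent and $N_k$ are fixed before those queries are made. Conditionally on the past, $\varepsilon_0$ therefore has proxy $\Gamma^2/(4\Lambda)$, and $\varepsilon_k$ has proxy $\beta_{\ell(k)}\Gamma^2/(8\Lambda)$ for $k\ge1$.

Fix a possible label $z\in\{0,\dots,T-1\}^2$. Repeating the parent rule from $z$ gives a deterministic set $\mathcal P(z)$ of labels, including $z$. It consists of $(0,0)$ and at most two labels of each scale. Put
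\[
X_z:=\sum_k\ind\{(a_k,b_k)\in\mathcal P(z)\}\,\varepsilon_k.
\]
No label occurs twice, so on every outcome the conditional proxies in this sum total at most
\[
\frac{\Gamma^2}{4\Lambda}+2\sum_\ell\frac{\beta_\ell\Gamma^2}{8\Lambda}=\frac{\Gamma^2}{2\Lambda}.
\]
The exponential supermartingale bound gives $\Prob(|X_z|>\Gamma)\le2e^{-\Lambda}$. If $w_k$ has label $z$, then $Z_k-G(w_k)=X_z$. A union bound over the $T^2$ labels finishes the proof.
\end{proof}

\begin{theorem}[Checkpoint switching]\label{thm:full}
Let Assumptions~\ref{as:fun}--\ref{as:comp} hold, and run Algorithm~\ref{alg} with \eqref{eq:params} and \eqref{eq:counts}. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[label=(\alph*)]
\item The estimator $\Gamma$-tracks the constraint, $G(w_k)\le4\Gamma$ for all $k\in\A$, and
\[
K\le T+\frac{C\Lambda}{\Gamma^2}\Bigl[V+C_\Delta D^2\Bigl(\log^2T+\kappa+\sqrt{\rho D^2/\Gamma}\Bigr)\Bigr].
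\]
\item If $\rho=0$, then $\A\ne\varnothing$ and $F(\bar w)-F(w^\star)\le2\Gamma$.
\item If Assumption~\ref{as:slater} holds and there is no compression, then $\A\ne\varnothing$ and
\[
\frac1{|\A|}\sum_{k\in\A}\|w_k-\widehat w(w_k)\|^2\le\frac{(2+4\bar\lambda)\Gamma}{\widehat\rho-\rho}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Intersect the event of Lemma~\ref{lem:track} with the event constructed in the proof of Theorem~\ref{thm:qv} for $\omega=\beta$. Then $\mathcal E$ holds and the run is reliable. Parts (b) and (c) each use Lemma~\ref{lem:conc}(c) once more. The total failure probability is at most $\delta/6+\delta/2+2\delta/6=\delta$.

\medskip\noindent\textbf{Number of rounds.}
The intervals $[\pi(k),k)$ are distinct blocks of scale $\ell(k)$. Hence
\begin{equation}\label{eq:cost}
K\le T+\frac{4V\Lambda}{\Gamma^2}+\frac{8C_\Delta\Lambda}{\Gamma^2}\sum_\ell\frac{Q_\ell}{\beta_\ell},
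\qquad\text{where}\qquad
\sum_\ell\frac{Q_\ell}{\beta_\ell}=\Sigma^2\sum_\ell\beta_\ell\frac{Q_\ell}{R_\ell}.
\end{equation}
The last sum is at most $CD^2$ by Theorem~\ref{thm:qv}. The quantity $\min\{\rho\eta\ell,T/\ell\}$ is at most $\sqrt{\rho\eta T}$ and decays geometrically on both sides of its peak. Therefore $\Sigma\le C(\log T+\sqrt\kappa+(\rho\eta T)^{1/4})$. Since $\eta T=D^2/\Gamma$, this proves (a).

\medskip\noindent\textbf{Optimization guarantees.}
Apply Lemma~\ref{lem:master} with $\mathcal U$ the feasible set of \eqref{eq:problem}. For (b), take $\alpha=0$ and $u_k=w^\star$. For (c), take $\alpha=\widehat\rho/2$, so that $u_k=\widehat w(w_k)$. When $M\le D^2/2$, the brackets in \eqref{eq:master} sum to at most $2D^2/\eta=2\Gamma T$.

At a constraint step the bracket is at least $G(w_k)>2\Gamma$. Thus $\A$ is nonempty, and the brackets average at most $2\Gamma$ over $\A$. Jensen's inequality gives (b). For (c), use (F3) and $G(w_k)\le4\Gamma$.
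\end{proof}

\paragraph{Proof of the rate summaries.}
Take the smallest $T$ allowed by \eqref{eq:params}. Without compression, $\kappa=1$ and $T=\Theta(\Gamma^{-2})$. With compression and fixed $n/\mup$, we have $\kappa=O(\sqrt\Lambda/(q_{\mathrm c}q_0))$. Theorem~\ref{thm:full} then gives Theorems~\ref{thm:convex} and~\ref{thm:weak}.

For the last row of Table~\ref{tab:main}, consider any path in the unit ball with steps of length at most $\eta$. Use the labels $(k,0)$ and redefine $R_\ell:=\min\{\eta^2\ell T,4T/\ell\}$. Then $Q_\ell\le R_\ell$ and $\Sigma^2=O(\eta T)=O(1/\Gamma)$. Lemma~\ref{lem:track} and \eqref{eq:cost} give $K=O(\Gamma^{-3}\log(1/\Gamma))$. \qed

\subsection{Proof of the Lower Bounds}
We use four standard facts about a centered Gaussian vector $X$; see \citet{anderson1955} and \citet{blm2013}.
\begin{itemize}
\item Anderson's inequality: $\Prob(\|X-z\|_\infty\le\Gamma)\le\Prob(\|X\|_\infty\le\Gamma)$ for every $z$.
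\item The Gaussian Poincar\'e inequality: $\operatorname{Var}\|X\|_\infty\le\max_i\operatorname{Var}X_i$.
\item Sudakov's inequality: if $m$ coordinates have pairwise differences of variance at least $s^2$, then $\E\|X\|_\infty\ge cs\sqrt{\log m}$.
\item If $X$ has precision matrix $P$, then the variance of $X_i$ given any set of other coordinates is at least $1/P_{ii}$.
\end{itemize}

\begin{lemma}[Reduction to a Gaussian maximum]\label{lem:posterior}
Suppose an estimator as in Theorem~\ref{thm:lower} exists for a given path. Let $U$ be any matrix with $m$ orthonormal columns. Then there is a positive definite $m\times m$ matrix $P$ such that
\[
\tr P\le4m^2+2K,\qquad \E\max_k|\langle UX,w_k\rangle|\le3\Gamma\quad\text{for }X\sim N(0,P^{-1}).
\]
\end{lemma}
\begin{proof}
Draw $\vartheta\sim N(0,I/(4m))$ and let $\mu=U\vartheta$. By Markov's inequality, $\|\mu\|\le1$ with probability at least $3/4$. The estimator thus succeeds with probability at least $9/16$.

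A query at $(w,w')$ is equivalent to observing $\Pi(\mu+\xi)$, where $\Pi$ is the orthogonal projector onto $\operatorname{span}(w,w')$. Condition on the estimator's internal randomness and its transcript. The choice of queries contributes no factor depending on $\vartheta$ to the likelihood. So $\vartheta$ is conditionally Gaussian with precision $P=4mI+\sum U^\top\Pi U$, where the sum runs over the queries made. Each projector has trace at most two, which gives the bound on $\tr P$.

For some transcript, the conditional probability of success exceeds $1/2$. Fix it, and let $\Xi:=\max_k|\langle UX,w_k\rangle|$. Anderson's inequality gives $\Prob(\Xi\le\Gamma)>1/2$. Each $\langle UX,w_k\rangle$ then has standard deviation at most $3\Gamma/2$, because $\Prob(|N(0,1)|\le2/3)<1/2$. By the Poincar\'e inequality, so does $\Xi$. A mean and a median differ by at most one standard deviation, so $\E\Xi\le5\Gamma/2$.
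\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
\textbf{The path.}
Work in $\mathbb R^T$ with standard basis $\mathbf e_1,\dots,\mathbf e_T$ and $w_0=0$. Let $F(w)=\max_i\langle-\mathbf e_i,w\rangle$, and let the oracle return $-\mathbf e_i$ for the smallest maximizing index. Since $\eta^2T\le1$, the projection is inactive and $w_k=\eta(\mathbf e_1+\dots+\mathbf e_k)$.

\medskip\noindent\textbf{An orthonormal family.}
Let $T'\in(T/2,T]$ be a power of two, and let $J:=\lfloor\log_2(1/\Gamma)\rfloor$. Consider the dyadic intervals $v=[s,s+|v|)\subseteq[0,T')$ of depth $i(v)\in\{0,\dots,J-1\}$, where $|v|=2^{-i(v)}T'\ge4$. There are $m=2^J-1\le1/\Gamma$ of them.

Let $\mathbf u_v$ be supported on coordinates $s+1,\dots,s+|v|$. Its entries there have magnitude $|v|^{-1/2}$, with signs $+,-,-,+$ on the four quarters. These vectors are orthonormal. Indeed, on a half of $v$ the signs of $\mathbf u_v$ are $\pm(+,+,-,-)$, which is orthogonal to $(+,-,-,+)$. On deeper subintervals $\mathbf u_v$ is constant, while the vectors supported there sum to zero.

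The function $\psi_v(k):=\langle\mathbf u_v,w_k\rangle$ vanishes outside $v$. Its average is $\eta\sqrt{|v|}/8$ on the left half of $v$, and the negative of this on the right half. Apply Lemma~\ref{lem:posterior} with the columns $\mathbf u_v$ to obtain $P$ and $X$.

\medskip\noindent\textbf{Finding an iterate with large error.}
Let $\mathcal G_i$ be generated by the coordinates $X_v$ of depth less than $i$. Start from $v_0=[0,T')$. Given the $\mathcal G_i$-measurable interval $v_i$, put
\[
\widetilde X_i:=X_{v_i}-\E[X_{v_i}\mid\mathcal G_i].
\]
Let $v_{i+1}$ be the left half of $v_i$ if $\widetilde X_i\ge0$, and the right half otherwise. Finally, draw an index $\tau$ uniformly from $v_J$.

Given $\mathcal G_i$, the variable $\widetilde X_i$ is a centered Gaussian of variance at least $1/P_{v_iv_i}$, so its sign is fair. Thus $v_i$ is uniform among the intervals of depth $i$, and $\tau$ is uniform on $v_{i+1}$ given $\mathcal G_{i+1}$. It follows that
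\[
\E[X_{v_i}\psi_{v_i}(\tau)]
=\frac{\eta\sqrt{2^{-i}T'}}8\,\E[X_{v_i}\operatorname{sign}\widetilde X_i]
=\frac{\eta\sqrt{2^{-i}T'}}8\,\E|\widetilde X_i|.
\]
Only the intervals $v_i$ contribute to $\langle UX,w_\tau\rangle$. Summing over $i$ gives
\[
3\Gamma\ge\E\langle UX,w_\tau\rangle\ge\frac{\eta\sqrt{T'}}8\sqrt{\frac2\pi}\sum_v2^{-3i(v)/2}P_{vv}^{-1/2}.
\]
By H\"older's inequality,
\[
J=\sum_v2^{-i(v)}\le\Bigl(\sum_v2^{-3i(v)/2}P_{vv}^{-1/2}\Bigr)^{2/3}(\tr P)^{1/3}.
\]
Hence $\tr P\ge c\,\eta^2TJ^3/\Gamma^2$. Since $\tr P\le4\Gamma^{-2}+2K$, part (i) follows.
\end{proof}

\begin{lemma}[Paths through many directions]\label{lem:directions}
Let $m\ge4$. Suppose that $m$ points of a path in $\mathbb R^m$ are the rows of a matrix $W$ whose smallest singular value is at least $1/5$. Then every estimator as in Theorem~\ref{thm:lower} has $4m^2+2K\ge c\,\Gamma^{-2}m\log m$.
\end{lemma}
\begin{proof}
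Apply Lemma~\ref{lem:posterior} with $U=I$. The vector $WX$ has precision $W^{-\top}PW^{-1}$, whose trace is at most $25\tr P$. At least $m/2$ of its diagonal entries are thus at most $50\tr P/m$. Each corresponding coordinate has variance at least $m/(50\tr P)$ given all the others. The difference of any two of these coordinates therefore has at least that variance. Sudakov's inequality gives $3\Gamma\ge c\sqrt{m\log m/\tr P}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We make the power method pass near each eigenvector in turn. Let
\[
m:=\bigl\lfloor\sqrt{\rho/(2\Gamma)}\bigr\rfloor,\qquad s:=\lfloor(T-1)/m\rfloor\ge\frac T{2m},\qquad \gamma:=\frac2s.
\]
Then $\gamma m\le4m^2/T\le\rho\eta/2\le1$, so $e^{\gamma m}-1\le\rho\eta$. Writing $w^{(i)}$ for coordinates in $\mathbb R^m$, define
\[
F(w):=-\frac1{2\eta}\sum_{i=1}^m(e^{\gamma i}-1)(w^{(i)})^2.
\]
This function is $\rho$-weakly convex, and it is $1$-Lipschitz on the ball of radius two.

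Start at the unit vector with $w_0^{(i)}\propto e^{-i^2}$. Each step multiplies coordinate $i$ by $e^{\gamma i}$, and the projection then normalizes. For $j=1,\dots,m$, the iterate $w_{sj}$ is thus the unit vector with coordinates proportional to $e^{2ij-i^2}$, and hence to $e^{-(i-j)^2}$.

The symmetric matrix $(e^{-(i-j)^2})_{i,j}$ has unit diagonal and off-diagonal row sums below $0.773$. Its smallest eigenvalue therefore exceeds $0.227$. Its rows have norm below $1.13$, so after they are normalized the smallest singular value exceeds $1/5$. Lemma~\ref{lem:directions} now gives (ii), because $m^2=O(1/\Gamma)$ is of lower order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $m:=\lfloor1/\Gamma\rfloor$. Visit $\mathbf e_1,\dots,\mathbf e_m$ along straight segments, and then stay at $\mathbf e_m$. Each segment takes $\lceil\sqrt2/\eta\rceil\le2/\eta$ steps, so the tour takes at most $T/2$ steps. Apply Lemma~\ref{lem:directions} with $W=I$.
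\end{proof}

\section{Technical distinction from prior stochastic switching analyses}
\citet{upadhyay2026} and \citet{luo2026} bound the tracking error through the movement in a single step, and then insert that bound into the switching argument. Theorem~\ref{thm:lower}(iii) shows that this information cannot give an exponent below three. We use the optimization inequality a second time, to control movement over long intervals.

Taking an earlier iterate as the comparator is the device behind last-iterate bounds \citep{shamir2013}. Two difficulties arise under switching. First, as \citet{upadhyay2026} emphasize, the gaps $F(w_k)-F(w^\star)$ have no fixed sign. We measure the excess against the relaxed set $\{G\le4\Gamma\}$, which makes it nonnegative. Second, without a Slater point, objective steps may be very rare. Counting them on their own clock removes the need to bound their frequency. The final passage from tracking to optimality and stationarity follows \citet{upadhyay2026}.

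\section{Related works}
\paragraph{Tree estimators.}
Summing noisy differences along a binary tree is an established idea. It appears in private continual counting \citep{dwork2010,chan2011} and in dynamic trace estimation \citep{woodruff2022}. Gradient estimators with nested reference points are due to \citet{zhou2018}, and \citet{arora2023} use a tree. Our square-root allocation across scales is that of multilevel Monte Carlo \citep{giles2008}. The new ingredient in our upper bound is Theorem~\ref{thm:qv}, without which the tree does not improve the exponent three.

\paragraph{Lower bounds.}
The objective in Theorem~\ref{thm:lower}(i) is the classical hard function of \citet{nemirovski1983}. Along its path, tracking a linear constraint becomes a problem about prefix sums. The closest result is the $\Omega(\log^{3/2}n)$ bound of \citet{bairaktari2026} on the maximum error of private continual counting, which also accumulates error over the levels of a tree. Their restriction is privacy, whereas ours is the number of adaptive noisy queries.

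\paragraph{Other methods for expectation constraints.}
For convex problems, complexity $\Ot(\epsilon^{-2})$ is already attained by primal-dual methods \citep{yu2017,boob2023} and by a level-set method \citep{lin2020}. Their bounds depend on a Slater margin, a multiplier or a related condition measure, and they do not estimate the constraint at every subgradient iterate. To our knowledge, Theorem~\ref{thm:convex} is the first such rate for threshold switching with noisy constraint values. For weakly convex problems, \citet{tang2026} report a complexity of $O(\epsilon^{-3})$ when the sample functions have Lipschitz gradients. That assumption excludes the nonsmooth problems of Theorem~\ref{thm:weak}.

\end{document}
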